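# Anchored Sliced Transport Plans: Sharp Stability of Near-Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear optimal transport and expected sliced transport both couple many probability measures at once, and in both cases the cost of the couplings is a metric. Each has a defect: optimal maps from a reference measure can violate every Hölder estimate, and sliced plans can be arbitrarily far from optimal. We remove both defects together. Let $p\ge2$ and $\eta\in(0,1]$, and fix any reference cloud of $N$ points in any dimension. We couple all $N$-point clouds so that the plans from the reference are optimal within a factor $1+\eta$, and the cost $\mathcal D_p$ between two clouds within distance $R$ of the reference satisfies

$$W_p^p\le \mathcal D_p^p\le C_p\,\eta^{-1}\sqrt{\log N}\;W_p\,R^{p-1}.$$

A matching lower bound shows that this trade-off is optimal. The construction extends to all measures with finite $p$-th moment and to every compactly supported reference. In particular, every atomless compactly supported source has $(1+\eta)$-optimal quadratic transport maps that are locally $1/2$-Hölder in the target. Exactly optimal maps reach only the exponent $1/3$ on a cube, and no exponent in general.

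## 1 Introduction

Optimal transport (OT) supplies a distance between two probability measures and a plan that matches their masses. For a large collection of measures, solving one problem per pair is expensive, and the resulting plans do not fit together. The linear optimal transport (LOT) framework of Wang et al. (2013) fixes a reference $\rho$ and represents each measure $\mu$ by an optimal map $T_\mu$ from $\rho$. Any two measures are then coupled through the reference, at the cost $\|T_\mu-T_\nu\|_{L^2(\rho)}$.

Slicing gives another way to couple all measures at once. Building on Rowland et al. (2019) and Mahey et al. (2023), Liu et al. (2024) lift one-dimensional optimal plans to the ambient space and average them. They prove that the cost of this expected sliced transport (EST) plan is a metric on finite discrete measures, and they use it in place of the optimal plan in the LOT embedding. However, its ratio to the optimal cost is unbounded already for two points (Section 3.1), and it need not vanish between a continuous measure and itself (Tanguy et al., 2025). Some loss is unavoidable: in dimension at least two, no simultaneous coupling is within a constant factor of optimal for all pairs (Li and Anantharam, 2019). One can still ask for near-optimality from a reference, together with a Hölder estimate for the other pairs.

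For optimal maps, such estimates have been studied extensively. The exponent in $\|T_\mu-T_\nu\|_{L^2(\rho)}\le CW_2(\mu,\nu)^a$ is at most $1/2$ (Gigli, 2011). Delalande and Mérigot (2023) obtained $a=1/6$ for densities bounded above and below on a convex body. For uniform measures on convex bodies and targets in a compact set, the sharp exponent is $1/3$ (OpenAI, 2026). For general densities there is no positive exponent (Letrouit, 2025), and for a discrete reference the optimal plan is discontinuous. Letrouit and Mérigot (2026) study related embeddings of large subsets of Wasserstein space.

Relaxing optimality is known to help. Entropic Brenier maps are Lipschitz in the target (Divol et al., 2024), but they are conditional means and do not transport the reference to the target. Plans and maps with a fixed additive error can be selected continuously (Bogachev and Popova, 2021; Popova, 2023), but those results are qualitative.

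This leaves two questions. **Does every reference admit a plan-induced metric that is near-optimal from the reference and has the best possible Hölder exponent?** If it does, **what is the exact price of stability in terms of accuracy and of the number of points?** We answer both for $p\ge2$. Our contributions are:

1. A new family of plans, the anchored sliced transport (AST) plans, with a stability bound on $N$-point clouds that is independent of the dimension and of the geometry of the reference (Theorem 2.7).
2. An extension to all of $\mathcal P_p(\mathbb R^d)$ and to every compactly supported reference, with no additive error. For an atomless reference it consists of transport maps (Theorem 2.8).
3. A lower bound that matches Theorem 2.7 jointly in the accuracy, the number of points and the size of the perturbation (Theorem 3.1).

## 2 Anchored Sliced Transport

### 2.1 Preliminaries

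Throughout, $2\le p<\infty$, and $C,c$ denote positive constants that depend only on $p$. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The space $\mathcal P_p(\mathbb R^d)$ of probability measures with finite $p$-th moment carries the metric

$$W_p(\mu,\nu)=\min\{\|X-Y\|_p: X\sim\mu,\ Y\sim\nu\}.$$

Its subset $\mathcal P_{(N)}(\mathbb R^d)$ consists of the clouds $\frac1N\sum_{j=1}^N\delta_{y_j}$, with repetitions allowed.

**Definition 2.1 (Consistent system).** A *consistent system* on a class of measures is a family of random vectors $X_\mu\sim\mu$ on one probability space. Its plans and their costs are

$$\bar\gamma^{\mu,\nu}=\operatorname{Law}(X_\mu,X_\nu),\qquad \mathcal D_p(\mu,\nu)=\|X_\mu-X_\nu\|_p .$$

**Remark 2.2.** The cost $\mathcal D_p$ is always a metric, $W_p\le\mathcal D_p$, and $\mathcal D_2$ is Hilbertian. LOT is the system $X_\mu=T_\mu$ on $(\mathbb R^d,\rho)$. EST with uniformly distributed directions is the system in which $X_\mu$ is the atom of $\mu$ at a shared random quantile along a shared random direction.

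Our system is built in two stages. The first divides $\mu$ among the atoms of the reference. The second uses shared slices to select a point from each share.

### 2.2 On tempering the plan from the reference

Let $\mu_0=\sum_{i=1}^N\alpha_i\delta_{x_i}$ with $\alpha_i>0$, and let $\Sigma_N$ be the probability simplex in $\mathbb R^N$. A plan from $\mu_0$ to a finitely supported $\mu$ is described by a map $w:\operatorname{supp}\mu\to\Sigma_N$ with $\int w\,d\mu=\alpha$. Here $w_i(y)$ is the fraction of the mass at $y$ assigned to $x_i$.

Fix $A\ge3p$ and $0<\tau\le1/N$, and put

$$\beta=\frac1{A\log(1+1/\tau)},\qquad g(t)=\int_0^t\Big(1+\beta\log\frac{s+\tau}{1+\tau}\Big)ds .$$

On $[0,1]$ we have $1-1/A\le g'\le1$ and $g''(t)=\beta/(t+\tau)$. For $y\in\mathbb R^d$, $w\in\Sigma_N$ and $B\in\{A,3A\}$, define

$$S(y,w)=\sum_i g(w_i)\|y-x_i\|^p,\qquad f_B(y,w)=\max_{z\in\mathbb R^d}\big[S(z,w)^{2/p}-B\|z-y\|^2\big],$$

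$$J(y,w)=\tfrac12\big(f_A(y,w)^{p/2}+f_{3A}(y,w)^{p/2}\big).$$

Thus $S$ is an entropic cost in which each pair of points has its own temperature, proportional to its cost. Shifted, cost-weighted entropies are familiar from online algorithms (Buchbinder et al., 2014), and Kumabe and Yoshida (2023) use entropic regularization to stabilize matchings. The maximization over $z$ is a sup-convolution in the sense of Lasry and Lions (1986).

The *tempered plan* $w^\mu$ is any minimizer of $\int J(y,w(y))\,d\mu(y)$ among plans, and $V(\mu)$ is the minimum value. We also set

$$\mathcal C(\mu)=\int\sum_i w_i^\mu(y)\|y-x_i\|^p\,d\mu,\qquad \mathcal E(\mu)=\int\sum_{i:\,w^\mu_i(y)>0}\big(w_i^\mu(y)+\tau\big)\|y-x_i\|^p\,d\mu .$$

Clearly $W_p(\mu_0,\mu)^p\le\mathcal C(\mu)\le\mathcal E(\mu)$.

**Lemma 2.3.** Let $r=W_p(\mu_0,\mu)$ and $D=\max_{i,l}\|x_i-x_l\|$.

- (a) $\mathcal C(\mu)^{1/p}\le\frac A{A-1}\,r$.
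- (b) $\mathcal E(\mu)\le Cr^p+N\tau(r+D)^p$.
- (c) If all $\alpha_i=1/N$, $\mu\in\mathcal P_{(N)}(\mathbb R^d)$ and $\tau=N^{-2}$, then $\mathcal E(\mu)\le Cr^p$.

**Proposition 2.4.** Let $(Y_+,Y_-)$ be an optimal coupling of finitely supported $\mu,\nu$. Put $Y=\frac12(Y_++Y_-)$ and $\tilde R^p=\max\{\mathcal E(\mu),\mathcal E(\nu)\}$. Then

$$\mathbb E\sum_i\big|w_i^\mu(Y_+)-w_i^\nu(Y_-)\big|\,\|Y-x_i\|^p\le CA\sqrt{\log(1+1/\tau)}\;W_p(\mu,\nu)\,\tilde R^{p-1}.$$

Both statements are proved in Appendix A.

### 2.3 On slicing and lifting the displacements

Let $\Theta$ be an $m\times d$ standard Gaussian matrix with rows $\theta_1,\dots,\theta_m$. Put $r_k=2^{-k}$ for $k\in\mathbb Z$, and $\chi(s)=\cos(\pi s/2)\mathbf 1_{|s|\le1}$. Note that $\sum_{n\in\mathbb Z}\chi(s-n)^2=1$.

Given $\Theta$, a point $u$ emits one random label at each level $k$, independently over the levels.

- With probability $\min\{1,(\|u\|/r_k-1)_+\}$, the label is a vector in $\mathbb Z^m$. Its coordinates are independent, and the $l$-th equals $n$ with probability $\chi(\theta_l\cdot u/r_k-n)^2$.
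- Otherwise the label is the symbol $*$.

A *history* of level $k$ is a sequence of labels indexed by the levels $j\le k$, all but finitely many equal to $*$. Histories form a countable tree, and those containing only $*$ form its *trunk*. For a finitely supported probability measure $\xi$, let $\xi[\zeta]$ be the probability that a point drawn from $\xi$ emits the history $\zeta$.

Attach independent standard exponential variables $e_\zeta$ to the histories, shared by all measures. Start on the trunk at a level with $r_k\ge\max_{u\in\operatorname{supp}\xi}\|u\|$, and repeatedly move to the child $\zeta$ that minimizes $e_\zeta/\xi[\zeta]$. Eventually only one atom of $\xi$ can emit the current history. We lift the history to that atom and call it $U_\xi$.

This walk is a sliced variant of the sequential Poisson representation of Li and Anantharam (2019), which develops the rounding schemes of Kleinberg and Tardos (2002) and Charikar (2002).

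**Proposition 2.5.** The family $(U_\xi)$ is a consistent system. Let $\xi=\sum_sa_s\delta_{u_s}$ and $\xi'=\sum_sb_s\delta_{v_s}$ be probability measures, written as finite sums with $a_s,b_s\ge0$. Suppose that $m\ge2d+2p+1$, or that both measures have at most $n$ atoms and $m\ge2\log_2(2n)+2p+1$. Then

$$\begin{aligned}\mathbb E\|U_\xi-U_{\xi'}\|^p\le{}& C\sqrt m\sum_s(a_s\wedge b_s)\|u_s-v_s\|\,(\|u_s\|+\|v_s\|)^{p-1}\\&+C\sum_s|a_s-b_s|\,(\|u_s\|^p+\|v_s\|^p).\end{aligned}$$

The proof is in Appendix B. The factor $\sqrt m$ multiplies only the first sum. For this reason the losses of the two stages will add rather than multiply.

### 2.4 Anchored Sliced Transport (AST) for point clouds

**Definition 2.6 (AST system).** For finitely supported $\mu$, let

$$\xi_i^\mu=\frac1{\alpha_i}\int w_i^\mu(y)\,\delta_{y-x_i}\,d\mu(y).$$

Draw an index $I\sim\alpha$ independently of $\Theta$ and $(e_\zeta)$, and set $X_\mu=x_I+U_{\xi_I^\mu}$.

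The pair $(I,X_\mu)$ is distributed according to the tempered plan. Hence $X_\mu\sim\mu$ and $\|X_\mu-x_I\|_p^p=\mathcal C(\mu)$. In particular, $X_{\mu_0}=x_I$.

**Theorem 2.7.** Let $N\ge2$, $d\ge1$, $\eta\in(0,1]$ and $\mu_0\in\mathcal P_{(N)}(\mathbb R^d)$. Take $\alpha_i=1/N$, $A=3p/\eta$, $\tau=N^{-2}$ and $m=\lceil2\log_2(2N)+2p+1\rceil$. Then, for all $\mu,\nu\in\mathcal P_{(N)}(\mathbb R^d)$,

$$\mathcal D_p(\mu_0,\mu)\le(1+\eta)W_p(\mu_0,\mu),\tag{1}$$

$$\mathcal D_p(\mu,\nu)^p\le C\,\frac{\sqrt{\log N}}{\eta}\,W_p(\mu,\nu)\,R^{p-1},\tag{2}$$

where $R=\max\{W_p(\mu_0,\mu),W_p(\mu_0,\nu)\}$.

*Sketch of the proof.* The details are in Appendices A–C. Write $\delta=W_p(\mu,\nu)$, and compare $\frac12(V(\mu)+V(\nu))$ with the value of $V$ at a Wasserstein midpoint.

1. Using the midpoint's plan at both endpoints shows that the average exceeds the midpoint value by at most $C\delta^2R^{p-2}$.
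2. Using the average of the endpoint plans at the midpoint gains a multiple of $\beta$ times their squared weighted Hellinger distance. Because of the sup-convolution, for small $\delta$ it loses only $CA\delta^2R^{p-2}$.
3. Together these bound the cost-weighted total variation between the plans by $C\sqrt{A/\beta}\,\delta R^{p-1}$. Slicing turns this into a coupling at the additional cost $C\sqrt m\,\delta R^{p-1}$. ∎

For example, take $p=2$ and $\eta=1$. Every pair of clouds with $W_2(\mu,\nu)\ge R/\Delta$ is then coupled within a factor $C\sqrt\Delta\,(\log N)^{1/4}$ of optimal, however many clouds are being compared.

### 2.5 AST for general measures

Quantizing a general reference at all scales, and passing randomly between adjacent scales, gives the following result. It is proved in Appendix C.

**Theorem 2.8.** Let $\rho$ be any probability measure on the closed unit ball of $\mathbb R^d$, and let $\eta\in(0,1]$. There is a consistent system on $\mathcal P_p(\mathbb R^d)$ such that $\mathcal D_p(\rho,\mu)\le(1+\eta)W_p(\rho,\mu)$ for every $\mu$, and, for all $\mu\ne\nu$,

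$$\mathcal D_p(\mu,\nu)^p\le\frac C\eta\sqrt{d\,\log\frac2{\eta\min\{R,1\}}}\;W_p(\mu,\nu)\,R^{p-1},\tag{3}$$

where $R=\max\{W_p(\rho,\mu),W_p(\rho,\nu)\}$. If $\rho$ has no atoms, the system can be realized on $(\mathbb R^d,\rho)$ by transport maps $T_\mu$, with $T_\rho=\mathrm{id}$.

**Remark 2.9.** By (3) and Remark 2.2, $\mathcal D_p$ is a complete metric on $\mathcal P_p(\mathbb R^d)$ with the same topology as $W_p$. Now take $p=2$, an atomless $\rho$, and targets within distance $R_0\ge1$ of $\rho$. Then $\|T_\mu-\mathrm{id}\|_{L^2(\rho)}\le(1+\eta)W_2(\rho,\mu)$, and

$$W_2(\mu,\nu)\le\|T_\mu-T_\nu\|_{L^2(\rho)}\le C\Big(\frac{R_0}\eta\Big)^{1/2}\Big(d\log\frac2\eta\Big)^{1/4}W_2(\mu,\nu)^{1/2}.$$

The constant does not depend on $\rho$. The estimate covers singular sources, disconnected supports, unbounded targets, and the unstable sources of Letrouit (2025).

## 3 Examples and Lower Bounds

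### 3.1 Two points on a circle

Let $e(t)=(\cos t,\sin t)$ and $\nu_t=\frac12(\delta_{e(t)}+\delta_{-e(t)})$, so that $W_p(\nu_s,\nu_t)\le|s-t|$. For $0<t\le\pi/2$, a uniformly random slice matches $e(0)$ with $-e(t)$ with probability $t/\pi$. The EST distance between $\nu_0$ and $\nu_t$ is therefore at least $ct^{1/p}$, and EST does not satisfy (1) with any constant.

The same familiar example limits the exponent of every consistent system. Let $n\ge2$ and write $X_{\nu_{j\pi/n}}=s_j\,e(j\pi/n)$ with random signs $s_j$. Since $\nu_\pi=\nu_0$, we have $s_n=-s_0$. Some step therefore changes sign with probability at least $1/n$. For that step, $\mathcal D_p^p\ge1/n$ and $W_p\le\pi/n$. Thus the Hölder exponent $1/p$ in Theorem 2.8 cannot be improved for any reference when $d\ge2$.

### 3.2 The trade-off between accuracy and stability

By (1), $\mathcal D_p\le4R$. Theorem 2.7 thus bounds $\mathcal D_p^p/R^p$ by $C\min\{1,\eta^{-1}\sqrt{\log N}\,W_p/R\}$. This entire expression is sharp.

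**Theorem 3.1.** Let $N=2^k$ with $k\ge1$, let $d\ge2k+1$, and let $0<\eta\le1/6$. There is $\mu_0\in\mathcal P_{(N)}(\mathbb R^d)$ with the following property. For every consistent system satisfying (1) and every $\delta>0$, there are clouds $\mu,\nu$ within distance $\sqrt2$ of $\mu_0$ such that

$$W_p(\mu,\nu)\le\delta,\qquad\mathcal D_p(\mu,\nu)^p\ge c\min\Big\{1,\frac{\sqrt{\log N}}\eta\,\delta\Big\}.$$

*Proof.* Let $Q=\{-1,1\}^k$ and $s=6\eta$, and write $\odot$ for the coordinatewise product. By volume comparison, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^k$ has at least $2^k$ points. Lifting them to a hemisphere gives unit vectors $v_b\in\mathbb R^{k+1}$, $b\in Q$, at mutual distances at least $1/2$. For $a,b\in Q$ and $t\in[-1,1]^k$, put

$$x_a=\big(a/\sqrt k,\;0\big),\qquad y_b(t)=\big(s\,b\odot t/\sqrt k,\;v_b\big).$$

Let $\mu_0$ be uniform on the points $x_a$, and let $\nu_t$ be uniform on the points $y_b(t)$. Matching equal indices gives $W_p(\nu_t,\nu_{t'})\le s\|t-t'\|/\sqrt k$. Matching $a$ with $b=a\odot\operatorname{sign}t$, where $\operatorname{sign}0=1$, gives $W_p(\mu_0,\nu_t)\le\sqrt2$.

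Define random indices by $X_{\mu_0}=x_a$ and $X_{\nu_t}=y_{b(t)}(t)$, and let $G(t)=a\odot b(t)$. For $t\in Q$,

$$\|X_{\mu_0}-X_{\nu_t}\|^2=r^2+2s\big(1-G(t)\cdot t/k\big),\qquad r^2=1+(1-s)^2\le2,$$

and $W_p(\mu_0,\nu_t)=r$. Since $\mathcal D_2\le\mathcal D_p\le(1+\eta)r$, the last term has expectation at most $3\eta r^2\le s$. Hence $\mathbb E[G(t)\cdot t]\ge k/2$.

Now take $t$ uniform on $Q$, and let $t^l$ be $t$ with its $l$-th sign reversed. Then

$$\frac k2\le\sum_l\mathbb E[t_lG_l(t)]=\frac12\sum_l\mathbb E\big[t_l\big(G_l(t)-G_l(t^l)\big)\big]\le\sum_l\mathbb P\big(b(t)\ne b(t^l)\big).$$

So along some edge of the cube, $b$ differs at the endpoints with probability at least $1/2$. Divide that edge into $n=\lceil2s/(\delta\sqrt k)\rceil$ equal steps. Each step has $W_p\le\delta$, and on one of them $b$ changes with probability at least $1/(2n)$. For that step, $\mathcal D_p^p\ge2^{-p-1}/n$, which proves the claim. ∎

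The same example, with $d=2k+1$, shows that the factor $\sqrt d/\eta$ in (3) is necessary.

### 3.3 The logarithm in dimension three

For $p=2$, the factor $\sqrt{\log N}$ remains necessary in fixed dimension, even if (1) is dropped. The proof uses the wire construction and the expander obstruction of Andoni et al. (2018).

**Proposition 3.2.** For infinitely many $N$ there is $\mu_0\in\mathcal P_{(N)}(\mathbb R^3)$ such that the following holds, with $R$ as in Theorem 2.7. If a consistent system on $\mathcal P_{(N)}(\mathbb R^3)$ satisfies $\mathcal D_2^2\le K\,W_2\,R$ for all pairs, then $K\ge c\sqrt{\log N}$.

*Proof.* Take a 3-regular expander on $M$ vertices, with $M$ large and graph metric $d_G$. Its diameter and its average distance are both of order $\log M$. For every map of its vertices into a Hilbert space, the mean squared distance over all pairs is at most a constant times the largest squared distance over edges.

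Place vertex $v\in\{1,\dots,M\}$ at $(v,v^2,v^3)$ and draw the edges as segments. Put $L=M^{14}$, and cut each edge of length $\ell$ into $L\ell^2$ equal pieces. Let $\nu_v$ be the cloud consisting of all subdivision points, including the vertices, and one extra copy of $v$. It has $N\le M^C$ points. We claim that

$$\tfrac13d_G(u,v)\le NL\,W_2(\nu_u,\nu_v)^2\le d_G(u,v).\tag{4}$$

For the upper bound, shift the points by one step along a shortest path.

For the lower bound, extend $\phi=d_G(u,\cdot)$ to the edges so that it is constant on the outer thirds and affine on the middle third. Subdivision points $a,b$ on one edge satisfy $|\phi(a)-\phi(b)|\le3L\|a-b\|^2$. The vertices have integer coordinates, and any four are affinely independent. Consequently, disjoint edges are at distance at least $cM^{-6}$, and adjacent edges meet at an angle whose sine is at least $cM^{-6}$. Two points on different edges therefore either have the same value of $\phi$ or are at distance at least $cM^{-6}$. Since $0\le\phi\le M$, the same inequality holds for them. Integrating it against an optimal plan proves (4).

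Take $\mu_0=\nu_1$ and apply the expander inequality to $v\mapsto X_{\nu_v}$. By (4) and $\mathcal D_2\ge W_2$, we get $c\log M\le CK\sqrt{\log M}$. ∎

After rescaling into the unit ball, all distances between these clouds are at least $M^{-C}$. So for $p=2$ and $d=3$, the growth $\sqrt{\log(1/R)}$ in (3) is also necessary in any bound that is uniform over references.

## 4 Conclusions

We showed that the instability of transport-based embeddings disappears once an arbitrarily small relative error in the cost is allowed. Every compactly supported reference then admits a metric, induced by actual transport plans, with the optimal Hölder exponent $1/p$. On $N$-point clouds, the optimal constant is of order $\sqrt{\log N}/\eta$.

Two limitations remain. The midpoint argument requires $p\ge2$, and we do not determine the optimal modulus for $1<p<2$. Also, the tempered plan requires solving one convex program per measure, so AST does not have the sorting-time complexity of EST.

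## A Proofs of Lemma 2.3 and Proposition 2.4: Tempered Plans

### A.1 Preliminaries on the tempered cost

**Lemma A.1.** Let $c_i\ge0$ with $\sum_ic_i\le1$, and let $F(z)=(\sum_ic_i\|z-x_i\|^p)^{2/p}$. Then $\sqrt F$ is 1-Lipschitz, $F$ is $C^2$, and $0\preceq\nabla^2F\preceq2(p-1)\mathrm{Id}$. Moreover, for all $u,h\in\mathbb R^d$,

$$\big(\tfrac12\|u+h\|^p+\tfrac12\|u-h\|^p\big)^{2/p}\le\|u\|^2+(p-1)\|h\|^2.\tag{5}$$

*Proof.* By Minkowski's inequality, $\sqrt F$ is convex and 1-Lipschitz. If $F$ vanishes somewhere, then $F=\lambda\|\cdot-x\|^2$ for some $x$ and some $\lambda\le1$, and the Hessian bound is clear. Otherwise, concavity of $s\mapsto s^{2/p}$ and Hölder's inequality give

$$\nabla^2F\preceq2(p-1)F^{1-p/2}\sum_ic_i\|z-x_i\|^{p-2}\,\mathrm{Id}\preceq2(p-1)\mathrm{Id}.$$

The left side of (5) is an even function of $h$ of the same form as $F$. Taylor's formula at $h=0$ gives (5). ∎

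From now on, $F(z,w)=S(z,w)^{2/p}$. Lemma A.1 applies because $\sum_ig(w_i)\le1$. The problem defining $f_B(y,w)$ is therefore strongly concave, and its unique maximizer $z_B=z_B(y,w)$ satisfies

$$2B(z_B-y)=\nabla_zF(z_B,w).\tag{6}$$

**Lemma A.2.** For all $y,x,h\in\mathbb R^d$, $w\in\Sigma_N$ and $B\in\{A,3A\}$:

- (a) $B\|z_B-y\|^2\le F(z_B,w)/B$ and $\|z_B-y\|^p\le S(y,w)$.
- (b) $S(y,w)\le J(y,w)\le(1-1/A)^{-p/2}S(y,w)$.
- (c) $\|y-x\|\le\|z_A-x\|+2\|z_{3A}-x\|$.
- (d) $\frac12\big(J(y+h,w)+J(y-h,w)\big)\le J(y,w)+C\|h\|^2\big(J(y,w)^{1/p}+\|h\|\big)^{p-2}$.

*Proof.* We omit $w$ and write $t_B=\|z_B-y\|$.

(a) Since $\|\nabla F\|\le2\sqrt F$, equation (6) gives $Bt_B\le\sqrt{F(z_B)}\le\sqrt{F(y)}+t_B$. Both claims follow.

(b) We have $F(y)\le f_B(y)\le\max_{t\ge0}\big[(\sqrt{F(y)}+t)^2-Bt^2\big]=\frac B{B-1}F(y)$.

(c) Put $\gamma=\|\nabla F(y)\|$. By (6), $|2Bt_B-\gamma|\le2(p-1)t_B\le\frac23At_B$. Hence $t_A\ge\frac{3\gamma}{8A}$ and $t_{3A}\le\frac{3\gamma}{16A}$. It follows that

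$$t_{3A}\le t_A-t_{3A}\le\|z_A-z_{3A}\|\le\|z_A-x\|+\|z_{3A}-x\|.$$

Now use $\|y-x\|\le t_{3A}+\|z_{3A}-x\|$.

(d) By the implicit function theorem, $z_B$ is $C^1$ in $y$. Thus $\nabla f_B=2B(z_B-y)$ and

$$\nabla^2f_B=2B\,\mathsf H\,(2B-\mathsf H)^{-1}\preceq3(p-1)\mathrm{Id},\qquad\mathsf H=\nabla^2F(z_B).$$

Since $f_B\ge0$, this implies $\|\nabla f_B\|^2\le6(p-1)f_B$. Consequently,

$$\nabla^2\big(f_B^{p/2}\big)\preceq Cf_B^{p/2-1}\,\mathrm{Id}\preceq CF^{p/2-1}\,\mathrm{Id}.$$

If $f_B$ has a zero, it is a multiple of a squared distance, and this bound holds directly. On the segment $[y-h,y+h]$ we have $\sqrt F\le J(y)^{1/p}+\|h\|$. Taylor's formula finishes the proof. ∎

By (a), the maximizers stay locally bounded. Hence $J$ is continuous, and tempered plans exist by compactness.

### A.2 A joint convexity estimate

**Lemma A.3.** Let $y_\pm=y\pm h$ and $w^\pm\in\Sigma_N$. Put $\bar w=\frac12(w^++w^-)$ and $\bar J=\frac12\big(J(y_+,w^+)+J(y_-,w^-)\big)$. Then

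$$J(y,\bar w)+c\beta\sum_i\frac{(w_i^+-w_i^-)^2}{(w_i^+\vee w_i^-)+\tau}\,\|y-x_i\|^p\le\bar J+CA\|h\|^2\big(\bar J^{1/p}+\sqrt A\,\|h\|\big)^{p-2}.$$

*Proof.* The formula for $g''$ gives

$$\Delta_i:=\tfrac12\big(g(w_i^+)+g(w_i^-)\big)-g(\bar w_i)\ge\frac\beta8\,\frac{(w_i^+-w_i^-)^2}{(w_i^+\vee w_i^-)+\tau}.$$

Fix $B\in\{A,3A\}$. Let $z=z_B(y,\bar w)$ and $a=B\|z-y\|^2$, and put

$$\bar S=\tfrac12\sum_\pm S(z,w^\pm)=S(z,\bar w)+\sum_i\Delta_i\|z-x_i\|^p,\qquad M_B=\tfrac12\sum_\pm f_B(y_\pm,w^\pm)^{p/2}.$$

By definition, $F(z,w^\pm)\le f_B(y_\pm,w^\pm)+B\|z-y_\pm\|^2$. Take the $L^{p/2}$ norm over the two equally weighted signs. Minkowski's inequality and (5) yield

$$\bar S^{2/p}-a\le M_B^{2/p}+B(p-1)\|h\|^2.$$

Consider $G(s)=(s^{2/p}-a)^{p/2}$ for $s\ge S(z,\bar w)$. Its initial value is $f_B(y,\bar w)^{p/2}$. By Lemma A.2(a), $G'(s)=(1-as^{-2/p})^{p/2-1}\ge c$. Therefore

$$\begin{aligned}f_B(y,\bar w)^{p/2}+c\sum_i\Delta_i\|z_B-x_i\|^p&\le G(\bar S)\le\big(M_B^{2/p}+B(p-1)\|h\|^2\big)^{p/2}\\&\le M_B+CA\|h\|^2\big(M_B^{1/p}+\sqrt A\,\|h\|\big)^{p-2}.\end{aligned}$$

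Average over $B$, using $\frac12(M_A+M_{3A})=\bar J$ and Lemma A.2(c). ∎

Taking $h=0$ shows that $J(y,\cdot)$ is convex. Let $(Y,\mathbf w)$ be any finitely valued random pair in $\mathbb R^d\times\Sigma_N$ with $Y\sim\mu$ and $\mathbb E\mathbf w=\alpha$. Applying Jensen's inequality to the plan $y\mapsto\mathbb E[\mathbf w\mid Y=y]$ gives

$$V(\mu)\le\mathbb EJ(Y,\mathbf w).\tag{7}$$

### A.3 Proof of Lemma 2.3

(a) By Lemma A.2(b) and $(1-1/A)t\le g(t)\le t$, comparison with an optimal plan gives

$$(1-1/A)\,\mathcal C(\mu)\le V(\mu)\le(1-1/A)^{-p/2}r^p.\tag{8}$$

The claim follows because $1+p/2\le p$.

(b) We have $\mathcal E(\mu)\le\mathcal C(\mu)+N\tau\int\max_i\|y-x_i\|^p\,d\mu$. Moreover, $\max_i\|y-x_i\|\le\min_i\|y-x_i\|+D$, and this minimum has $L^p(\mu)$ norm at most $r$.

(c) We first show that, whenever $w_i>0$,

$$\frac d{dt}\Big|_{t=0^+}J\big(y,w+t(\mathbf e_l-\mathbf e_i)\big)\le C\big(\|y-x_l\|^p+S(y,w)\big)-c\|y-x_i\|^p,\tag{9}$$

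where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis. The derivative exists by convexity.

If $S(y,w)=0$, then $x_i=y$ and $J(y,w)=0$. By Lemma A.2(b), the perturbed value is at most $Ct\|y-x_l\|^p$, so (9) holds.

If $S(y,w)>0$, the envelope theorem for a unique maximizer shows that the derivative equals

$$\frac12\sum_B\Big(\frac{f_B(y,w)}{F(z_B,w)}\Big)^{p/2-1}\Big(g'(w_l)\|z_B-x_l\|^p-g'(w_i)\|z_B-x_i\|^p\Big).$$

The ratio lies in $[1-1/B,1]$ by Lemma A.2(a). Bounding the positive terms by Lemma A.2(a) and the negative terms by Lemma A.2(c) proves (9).

Now write $\mu=\frac1N\sum_j\delta_{y_j}$. The matrix $(w^\mu_i(y_j))$ is doubly stochastic, and by (7) it minimizes the tempered cost among all such matrices. Suppose that $w^\mu_{i_0}(y_{j_0})>0$. By Birkhoff's theorem, there is a permutation $P$ with $P(j_0)=i_0$ and $w^\mu_{P(j)}(y_j)>0$ for all $j$. Let $P^*$ be an optimal permutation for $W_p(\mu,\mu_0)$.

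Adding $t(\mathbf e_{P^*(j)}-\mathbf e_{P(j)})$ to each row $j$ is feasible for small $t>0$. The sum of the corresponding derivatives (9) is therefore nonnegative, and

$$\|y_{j_0}-x_{i_0}\|^p\le\sum_j\|y_j-x_{P(j)}\|^p\le CN\big(r^p+\mathcal C(\mu)\big)\le CNr^p.$$

Thus $\mathcal E(\mu)\le\mathcal C(\mu)+CN^2\tau r^p\le Cr^p$. ∎

### A.4 Proof of Proposition 2.4

Write $\delta=W_p(\mu,\nu)\le2\tilde R$ and $H=\frac12(Y_+-Y_-)$, so that $\|H\|_p=\delta/2$. Let $\mathbf w^+=w^\mu(Y_+)$, $\mathbf w^-=w^\nu(Y_-)$ and $\mathbf m_i=\mathbf w_i^+\vee\mathbf w_i^-$. By Cauchy–Schwarz, the quantity to be bounded is at most $\sqrt{\mathcal H\mathcal M}$, where

$$\mathcal H=\mathbb E\sum_i\frac{(\mathbf w_i^+-\mathbf w_i^-)^2}{\mathbf m_i+\tau}\|Y-x_i\|^p,\qquad\mathcal M=\mathbb E\sum_{i:\,\mathbf m_i>0}(\mathbf m_i+\tau)\|Y-x_i\|^p.$$

Since $\|Y-x_i\|\le\|Y_\pm-x_i\|+\|H\|$ and $N\tau\le1$,

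$$\mathcal H\le\mathcal M\le C\big(\mathcal E(\mu)+\mathcal E(\nu)+\delta^p\big)\le C\tilde R^p.$$

This proves the proposition when $\sqrt A\,\delta\ge\tilde R$. Assume now that $\sqrt A\,\delta<\tilde R$, and let $\lambda$ be the law of $Y$. By (8), each of $V(\mu),V(\nu),V(\lambda)$ is at most $C\tilde R^p$.

Take expectations in Lemma A.3. By (7) and Hölder's inequality,

$$V(\lambda)+c\beta\mathcal H\le\tfrac12\big(V(\mu)+V(\nu)\big)+CA\delta^2\tilde R^{p-2}.$$

Next, apply (7) to the two pairs $(Y\pm H,\,w^\lambda(Y))$. Lemma A.2(d) and Hölder's inequality give

$$\tfrac12\big(V(\mu)+V(\nu)\big)\le V(\lambda)+C\delta^2\tilde R^{p-2}.$$

Hence $\mathcal H\le C(A/\beta)\delta^2\tilde R^{p-2}$. Since $A/\beta=A^2\log(1+1/\tau)$, the proposition follows. ∎

## B Proof of Proposition 2.5: Slicing and Lifting

**Resolution of the slices.** Let $Z$ be the union of the two supports. Let $\kappa\ge2$ be the least number such that

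$$\|u-v\|\le\kappa\,\|\Theta(u-v)\|_\infty\qquad\text{for all }u,v\in Z.$$

It is almost surely finite for every $m\ge1$. We claim that $\mathbb E\kappa^{2p}\le C$ under either hypothesis on $m$.

A standard Gaussian lies in $[-1/t,1/t]$ with probability at most $1/t$. If $|Z|\le2n$ and $m\ge2\log_2(2n)+2p+1$, a union bound gives $\mathbb P(\kappa>t)\le4n^2t^{-m}\le t^{-2p-1}$ for $t\ge2$.

Suppose instead that $m\ge2d+2p+1$. For $d=1$ the preceding argument needs no union bound. For $d\ge2$ we use Proposition 10.4 of Halko et al. (2011): if $m\ge d+4$ and $t\ge1$, the least singular value $s_{\min}$ of $\Theta$ satisfies

$$\mathbb P\Big(\frac1{s_{\min}}\ge\frac{e\sqrt m}{m-d+1}\,t\Big)\le t^{-(m-d)}.$$

Since $\kappa\le\max\{2,\sqrt m/s_{\min}\}$, we get $\mathbb P(\kappa>2et)\le t^{-2p-1}$. This proves the claim.

**The marginals.** Condition on $\Theta$. Suppose that $u,v\in Z$ can emit the same label at level $k$. If that label is $*$, both points have norm at most $2r_k$. Otherwise $\|\Theta(u-v)\|_\infty\le2r_k$. In either case,

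$$\|u-v\|\le2\kappa r_k.\tag{10}$$

The walk chooses each child with probability proportional to its mass, so it visits $\zeta$ with probability $\xi[\zeta]$. By (10), at all sufficiently fine levels a history can be emitted by at most one atom. Hence $U_\xi$ is well defined and has law $\xi$. It can emit every history visited by its walk.

**Separation of two walks.** Suppose that both walks are at a history $\zeta$ whose children have masses $a_l$ and $b_l$ under $\xi$ and $\xi'$. If $a_lb_l>0$, both choose child $l$ with probability

$$\Big(\sum_{l'}\frac{a_{l'}}{a_l}\vee\frac{b_{l'}}{b_l}\Big)^{-1}\ge\frac{a_l\wedge b_l}{\sum_{l'}a_{l'}\vee b_{l'}}.$$

This follows by conditioning on the exponential variable of that child, as in Angel and Spinka (2019). The walks therefore separate with conditional probability at most $\sum_l|a_l-b_l|/\xi[\zeta]$. Both reach $\zeta$ with probability at most $\xi[\zeta]$. Thus they first differ at level $k$ with probability at most $\sum_\zeta|\xi[\zeta]-\xi'[\zeta]|$, summed over the histories of level $k$.

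Extend $\xi\mapsto\xi[\zeta]$ linearly to signed measures, and let $|\xi|_k=\sum_\zeta|\xi[\zeta]|$, summed over the histories of level $k$ off the trunk. Since the masses at each level sum to one, the preceding probability is at most $2|\xi-\xi'|_k$. Walks that never separate end at the same point. Applying (10) at level $k-1$, we obtain

$$\mathbb E\big[\|U_\xi-U_{\xi'}\|^p\,\big|\,\Theta\big]\le2\sum_{k\in\mathbb Z}(4\kappa r_k)^p\,|\xi-\xi'|_k.\tag{11}$$

**Changing and moving mass.** We have $|\delta_u|_k\le1$, and $|\delta_u|_k=0$ when $r_k\ge\|u\|$. Hence

$$\sum_kr_k^p\,|\delta_u|_k\le C\|u\|^p.\tag{12}$$

The curve $s\mapsto(\chi(s-n))_{n\in\mathbb Z}$ lies on the unit sphere of $\ell_2$ and is $\pi/2$-Lipschitz. For nonnegative unit vectors $\phi_l,\psi_l$, the inequality $1-\prod_l\langle\phi_l,\psi_l\rangle\le\sum_l(1-\langle\phi_l,\psi_l\rangle)$ gives

$$\Big\|\bigotimes_l\phi_l-\bigotimes_l\psi_l\Big\|^2\le\sum_l\|\phi_l-\psi_l\|^2.$$

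By Cauchy–Schwarz, the laws of the integer vectors emitted by $u$ and $v$ at level $j$ are thus within $\pi\|\Theta(u-v)\|/r_j$ in $\ell_1$. Allowing for the symbol $*$ adds at most $2\|u-v\|/r_j$. Summing over the independent levels $j\le k$ gives

$$|\delta_u-\delta_v|_k\le C\big(\|u-v\|+\|\Theta(u-v)\|\big)/r_k.$$

The left side vanishes when $r_k\ge\|u\|\vee\|v\|$. Therefore

$$\sum_kr_k^p\,|\delta_u-\delta_v|_k\le C\big(\|u-v\|+\|\Theta(u-v)\|\big)\,(\|u\|+\|v\|)^{p-1}.\tag{13}$$

Finally, write

$$a_s\delta_{u_s}-b_s\delta_{v_s}=(a_s\wedge b_s)(\delta_{u_s}-\delta_{v_s})+(a_s-b_s)_+\delta_{u_s}-(b_s-a_s)_+\delta_{v_s},$$

and insert (12) and (13) into (11). Average over $\Theta$, using $\mathbb E\kappa^p\le C$ and $\mathbb E[\kappa^p\|\Theta h\|]\le(\mathbb E\kappa^{2p})^{1/2}\sqrt m\,\|h\|$. This gives the proposition. ∎

## C Proofs of Theorems 2.7 and 2.8

### C.1 Finite discrete measures

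Keep the notation of Appendix A.4, so that

$$\alpha_i\xi_i^\mu=\mathbb E[\mathbf w_i^+\delta_{Y_+-x_i}],\qquad\alpha_i\xi_i^\nu=\mathbb E[\mathbf w_i^-\delta_{Y_--x_i}].$$

Assume that $m$ satisfies one of the hypotheses of Proposition 2.5 for these measures. Apply that proposition for each $i$, multiply by $\alpha_i$, and sum:

$$\begin{aligned}\mathcal D_p(\mu,\nu)^p\le{}&C\sqrt m\;\mathbb E\sum_i(\mathbf w_i^+\wedge\mathbf w_i^-)\,\|H\|\,\big(\|Y_+-x_i\|+\|Y_--x_i\|\big)^{p-1}\\&+C\,\mathbb E\sum_i|\mathbf w_i^+-\mathbf w_i^-|\,\big(\|Y-x_i\|^p+\|H\|^p\big).\end{aligned}$$

By Hölder's inequality, the first expectation is at most $C\delta\,(\mathcal C(\mu)+\mathcal C(\nu))^{1-1/p}$. The second is controlled by Proposition 2.4 and $\delta\le2\tilde R$. Thus

$$\mathcal D_p(\mu,\nu)^p\le C\Big(\sqrt m+A\sqrt{\log(1+1/\tau)}\Big)\,W_p(\mu,\nu)\,\tilde R^{p-1}.\tag{14}$$

*Proof of Theorem 2.7.* With $A=3p/\eta$ we have $A/(A-1)\le1+\eta/2$, so (1) follows from Lemma 2.3(a). Each $\xi_i^\mu$ has at most $N$ atoms, so (14) applies. Lemma 2.3(c) gives $\tilde R\le CR$, and (2) follows. ∎

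### C.2 General measures

*Proof of Theorem 2.8.* The probability space will be $[0,1)$ with Lebesgue measure.

**Step 1: Parametrizing the reference.** To each half-open dyadic cube $Q$ of side at most one with $\rho(Q)>0$, assign a half-open interval $\Lambda_Q$ of length $\rho(Q)$. Do this so that the intervals of the unit cubes partition $[0,1)$, and the intervals of the children of $Q$ partition $\Lambda_Q$.

For $t\in[0,1)$, the closures of the cubes with $t\in\Lambda_Q$ meet in a single point $\Psi(t)$ of the unit ball. Approximating by the centers of the cubes in each generation shows that $\Psi\sim\rho$.

If $\rho$ has no atoms, the lengths of the intervals tend to zero uniformly. For $\rho$-almost every $x$, the closures of the intervals $\Lambda_Q$ with $x\in Q$ then meet in a single point $t(x)$. The same approximation shows that $t(x)$ is uniformly distributed. It is almost surely not an endpoint of any $\Lambda_Q$, so $\Psi(t(x))=x$. Once a system with $X_\rho=\Psi$ is constructed, the maps $T_\mu(x)=X_\mu(t(x))$ therefore prove the last assertion of the theorem.

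**Step 2: A system at each resolution.** For $j\ge0$, put $\varepsilon_j=\eta2^{-j}/12$. Choose the generation of cubes with diameter in $(\varepsilon_j/4,\varepsilon_j/2]$. By volume comparison, the number $M_j$ of these cubes that meet the unit ball is at most $(C/\varepsilon_j)^d$. Let $N_j=2^{n_j}$ be the least power of two with $N_j\ge M_j(4/\varepsilon_j)^p$.

Let $I_j$ be the index of the dyadic interval of length $1/N_j$ containing $t$, and let $Z_j$ be the value of $\Psi$ at its left endpoint. All but at most $M_j$ of these intervals lie inside a single $\Lambda_Q$ of the chosen generation. Hence

$$\|Z_j-\Psi\|_p\le\varepsilon_j/2+2(M_j/N_j)^{1/p}\le\varepsilon_j,\qquad\log N_j\le Cd\log(1/\varepsilon_j).$$

Choose infinite sets $B_j,B_j'$ of positive integers larger than $\max\{n_0,\dots,n_{j+2}\}$, with all these sets pairwise disjoint. From the binary digits of $t$ in the positions $B_j$, generate a Gaussian matrix and a family of exponential variables. From the digits in the positions $B'_j$, generate a uniform variable $\upsilon_j$.

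Let $(X^j_\mu)$ be the AST system built from these Gaussian and exponential variables, with reference $\operatorname{Law}(Z_j)$, index $I_j$, and parameters

$$A=3p/\eta,\qquad\tau=\varepsilon_j^p/N_j,\qquad m=\lceil2d+2p+1\rceil.$$

Lemma 2.3(a), Lemma 2.3(b) and (14) give

$$\|X^j_\mu-Z_j\|_p\le(1+\eta/2)\big(W_p(\rho,\mu)+\varepsilon_j\big),\tag{15}$$

$$\|X_\mu^j-X_\nu^j\|_p^p\le\frac C\eta\sqrt{d\log(1/\varepsilon_j)}\;W_p(\mu,\nu)\,(R+\varepsilon_j)^{p-1}.\tag{16}$$

Finitely supported measures are dense in $\mathcal P_p(\mathbb R^d)$. By (16) and the completeness of $L^p$, each system extends to $\mathcal P_p(\mathbb R^d)$, keeping its marginals and both estimates. By the choice of digits, the pair $(\upsilon_j,\upsilon_{j+1})$ is independent of the collection of all $Z_l$ and $X_\mu^l$ with $l\in\{j,j+1,j+2\}$.

**Step 3: Joining the resolutions.** Set $X_\rho=\Psi$. For $\mu\ne\rho$, define

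$$\ell(\mu)=\max\Big\{0,\log_2\frac1{W_p(\rho,\mu)}\Big\},\qquad\iota_\mu=\#\{j\ge0:\ j+\upsilon_j<\ell(\mu)\},\qquad X_\mu=X_\mu^{\iota_\mu}.$$

Let $r=W_p(\rho,\mu)$ and $j=\lfloor\ell(\mu)\rfloor$. Then $\iota_\mu\in\{j,j+1\}$ depends only on $\upsilon_j$, so $X_\mu\sim\mu$ by independence. Also $2^{-j}\le2r$. By independence and (15),

$$\|X_\mu-\Psi\|_p\le(1+\eta/2)(r+\varepsilon_j)+\varepsilon_j+\varepsilon_{j+1}\le(1+\eta/2)r+3\varepsilon_j\le(1+\eta)r.$$

This proves near-optimality. It also gives $\mathcal D_p(\mu,\nu)\le4R$, which implies (3) whenever $\delta=W_p(\mu,\nu)>R/2$.

Suppose that $\delta\le R/2$. Both distances to $\rho$ then lie in $[R/2,R]$, so $|\ell(\mu)-\ell(\nu)|\le\min\{1,C\delta/R\}$. The integer $\iota_\mu$ is nondecreasing in $\ell(\mu)$ and has mean $\ell(\mu)$. Therefore

$$\mathbb P(\iota_\mu\ne\iota_\nu)\le C\delta/R.$$

Put $j=\lfloor\ell(\mu)\wedge\ell(\nu)\rfloor$. Both indices lie in $\{j,j+1,j+2\}$ and depend only on $(\upsilon_j,\upsilon_{j+1})$. For $l$ in this range, $\eta\min\{R,1\}/48\le\varepsilon_l\le R$. In particular, (15) gives $\|X^l_\mu-X^{l'}_\nu\|_p\le CR$ for any two such indices $l,l'$. Conditioning on $(\iota_\mu,\iota_\nu)$ and using independence,

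$$\mathcal D_p(\mu,\nu)^p\le\max_{j\le l\le j+2}\|X^l_\mu-X^l_\nu\|_p^p+C\,\frac\delta R\,R^p.$$

Together with (16), this proves (3). ∎
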